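\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{alg}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathbb{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\nn}{\mathbf{n}}

\begin{document}
\title[Monotone Inclusion Problems and Reflexivity]{Convergent Black-Box Methods for Monotone Inclusion Problems Exist Exactly in Reflexive Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Monotone inclusion; quasi-reflexive space; reflexive Banach space; resolvent; variational inequality; weak compactness.\\
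{\rm 2020} {\it Mathematics Subject Classification}: 47H05; 47J25; 46B10; 03E15}

\begin{abstract}
We study the problem of finding a zero of the sum of a Lipschitz monotone operator and a maximal monotone operator in a real Banach space, by methods that see the operators only through their values and resolvents. We prove that a deterministic method of this kind which converges on every solvable problem exists if and only if the space is reflexive. In a nonreflexive space, each such method fails, even in the weak topology, on a linear equation with a positive symmetric operator. In a separable space, the uniquely solvable equations of this type require one, two, or more than any finite number of successive limits, according as the space is reflexive, quasi-reflexive but not reflexive, or neither. (Here methods must be well defined on all solvable equations of this type.) For Lipschitz monotone variational inequalities over a closed convex set, a convergent method exists if and only if the set is boundedly weakly compact. Otherwise every randomized method, with any finite number of successive limits, fails almost surely on some solvable smooth convex minimization problem. We apply this criterion to gas market games posed in $L^1$.
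\end{abstract}

\maketitle

\section{Introduction}\label{Se1}
\noindent Let $\X$ be a real Banach space with dual $\X^*$. Given a monotone and Lipschitz continuous operator $\A:\X\to\X^*$ and a maximal monotone operator $\B:\X\to2^{\X^*}$, the Monotone Inclusion Problem (MIP) reads:
\begin{equation}\label{MIP}
\text{Find } v\in\X \text{ with } 0^*\in\A v+\B v.
\end{equation}
Two special cases will be important. If $\B$ is the normal cone $N_\CC$ of a nonempty closed convex set $\CC$, we obtain the variational inequality
\begin{equation}\label{VI}
\text{Find } v\in\CC \text{ with } \langle\A v,x-v\rangle\ge0\quad\forall x\in\CC.
\end{equation}
If $\B=0$ and $\A x=Sx-b$, where $S:\X\to\X^*$ is bounded, linear, symmetric and positive semidefinite, we obtain the equation
\begin{equation}\label{LIN}
Sv=b.
\end{equation}

In Hilbert space, Problem \eqref{MIP} is solved by the splitting methods of Tseng \cite{Ts} and of Malitsky and Tam \cite{MT}. Much work has gone into carrying such methods to wider classes of spaces. Reich and Sabach \cite{RS} treated proximal iterations in reflexive Banach spaces, and B\`ui and Combettes \cite{BC} treated forward-backward splitting there. Izuchukwu, Reich and Shehu \cite{IRS} studied the iteration
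\begin{equation}\label{FRB}
v_{n+1}=(\nabla g+\mu\B)^{-1}\big(\nabla g(v_n)-\mu(2\A v_n-\A v_{n-1})\big)
\end{equation}
in reflexive spaces that carry a suitable strongly convex function $g$, and applied it to a gas market model.

These extensions stop at reflexive spaces, and so leave out $L^1$, spaces of continuous functions and spaces of measures. Some of the difficulties there are familiar. Bounded sequences need not have weak cluster points, and coercive maximal monotone operators need not even have dense range \cite{Go}. But these facts concern particular proofs, or the existence of solutions. They do not answer the following question: \emph{if a solution is known to exist, can some other iterative method find it without reflexivity?}

In this paper we show that the answer is negative in every nonreflexive space. We allow a method to evaluate $\A$, to compute resolvents of $\A$, $\B$ and $\A+\B$ with respect to any strictly monotone kernels, and to process the results in any way whatsoever (Definition \ref{method}). For this class of methods we prove the following.
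\begin{enumerate}
\item[(I)] Some deterministic method converges on all solvable problems \eqref{MIP} if and only if $\X$ is reflexive. In a nonreflexive space, no such method solves all solvable equations \eqref{LIN}, even weakly (Theorem \ref{linear} and Corollary \ref{char}).
\item[(II)] Let $\X$ be separable, and consider deterministic methods that are well defined on all solvable equations \eqref{LIN}. The equations with injective $S$ require exactly two successive limits if $0<\dim\X^{**}/\X<\infty$. No finite number of limits suffices if this dimension is infinite (Theorem \ref{tri}).
\item[(III)] Some method converges on all solvable problems \eqref{VI} over $\CC$ if and only if $\CC$ meets every closed ball in a weakly compact set. If this condition fails, then every randomized method with finitely many successive limits fails almost surely for some $\A$ that is the gradient of a convex function (Theorems \ref{pos} and \ref{random}).
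\end{enumerate}
If $\X$ is separable, or is the dual of a separable space, then the problems on which convergence fails can be taken to have unique solutions.

Our main contribution is the necessity in these statements. The sufficiency in (I) is assembled from known devices \cite{Ts,SS,TTK} and is proved for completeness.

The closest earlier work known to us concerns ill-posed linear problems. There one fixes a known injective operator on a separable space and asks whether its inverse can be approximated from noisy right-hand sides. This is always possible in quasi-reflexive spaces, whereas in other spaces the inverse may have arbitrarily high Borel class \cite{DL,VPP,SR,O1}. We use these results in (II). They give no obstruction in quasi-reflexive spaces, and they do not concern methods that receive exact values and may depend on them discontinuously. Related phenomena in all nonreflexive spaces were found by Kaufman \cite{Ka} for norm-attaining functionals, and by Silber \cite{Si} and Ostrovskii \cite{O2} for weak$^*$ derived sets of convex sets. We also borrow three general ideas: the resisting oracle of Nemirovsky and Yudin \cite{NY}, the counting of successive limits from the theory of the solvability complexity index \cite{SCI}, and the majority argument of computability theory \cite{Sa}.

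Section \ref{Se2} collects the tools we need. Section \ref{Se3} defines the class of methods and presents two of its members. Section \ref{Se4} contains the proofs of (I)--(III). The application is in Section \ref{Se5}, and Section \ref{Se6} closes with some open questions.

\section{Preliminaries}\label{Se2}
\noindent We regard $\X$ as a subspace of $\X^{**}$, and write $\chi(x)$ or $\langle\chi,x\rangle$ for the pairing of $\chi\in\X^*$ with $x\in\X^{**}$. The space $\X$ is \emph{quasi-reflexive} if $\dim\X^{**}/\X<\infty$. A subset of $\X^*$ is \emph{total} if it separates the points of $\X$. A total sequence exists whenever $\X$ is separable or is the dual of a separable space.

A closed convex set is \emph{boundedly weakly compact} if it meets every closed ball in a weakly compact set. The whole space has this property exactly when it is reflexive. An operator $M:\X\to2^{\X^*}$ is \emph{strictly monotone} if $\langle m-m',u-u'\rangle>0$ whenever $m\in Mu$, $m'\in Mu'$ and $u\ne u'$. We denote by $\LL$ the class of all solvable equations \eqref{LIN} with $\|S\|\le1$.

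\begin{lemma}\label{facts}
\begin{enumerate}
\item[(a)] \cite{DGZ,Ro} A reflexive space has an equivalent norm such that this norm and its dual are locally uniformly convex. The duality mapping $J$ of such a norm is single-valued and strictly monotone, and $J(\cdot-x)+\mu\B$ is onto for all $x\in\X$, $\mu>0$ and maximal monotone $\B$.
\item[(b)] \cite{DFJP} Every weakly compact subset of a Banach space lies in the range of a bounded linear operator defined on a reflexive space.
\item[(c)] {\rm(Helly's lemma)} If $w\in\X^{**}$, $\|w\|<\delta$ and $F\subset\X^*$ is a finite-dimensional subspace, then some $x\in\X$ with $\|x\|<\delta$ agrees with $w$ on $F$.
\end{enumerate}
\end{lemma}

The next lemma is a form of James's criterion for weak compactness \cite{Ja}.

\begin{lemma}\label{James}
Let $\CC\subset\X$ be closed and convex, but not boundedly weakly compact. Then there are bounded sequences $\{x_n\}\subset\CC$ and $\{h_k\}\subset\X^*$, elements $h_\infty\in\X^*$ and $e\in\X^{**}$, and a sequence $\Psi=\{\psi_j\}\subset\X^*$ containing $h_\infty$ and all the $h_k$, such that:
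\begin{enumerate}
\item[(a)] $h_k(x_n)=1$ for $k\le n$, and $h_k(x_n)=0$ for $k>n$;
\item[(b)] if $x\in\X$ and $\lim_k h_k(x)$ exists, then this limit is $h_\infty(x)$;
\item[(c)] no element of $\X$ agrees with $e$ on $\Psi$.
\end{enumerate}
If $\X^*$ contains a total sequence, then $\Psi$ can be chosen total.
\end{lemma}
\begin{proof}
Some bounded closed convex set $D\subset\CC$ has a point $w\notin\X$ in its weak$^*$ closure. Choose $\phi\in\X^*$ with $\phi(w)=2$. The set $\{x\in D:\phi(x)\ge1\}$ is bounded, is bounded away from zero and is not relatively weakly compact. By the Kadec--Pe\l czy\'nski theorem \cite[Theorem 1.5.6]{AK}, every such set contains a basic sequence $\{x_n\}$. After passing to a subsequence, $\sum_n|\phi(x_n)-\lambda|<\infty$ for some $\lambda\ge1$.

On the closed span of $\{x_n\}$, the coordinate functionals $x_n^*$ and the basis projections $P_k$ (with $P_0=0$) are uniformly bounded. The functional
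$$h=\lambda^{-1}\Big(\phi+\sum_n(\lambda-\phi(x_n))x_n^*\Big)$$
equals $1$ at every $x_n$. Hence norm-preserving extensions $h_k$ of $h\circ(I-P_{k-1})$ satisfy (a).

Let $h_\infty$ and $e$ be weak$^*$ cluster points of $\{h_k\}$ and $\{x_n\}$, respectively. Then (b) holds, and so $h_\infty(x_n)=0$ for all $n$. Consequently $h_k(e)=1$ for all $k$, while $h_\infty(e)=0$. By (b), no element of $\X$ has these values. Thus (c) holds for every sequence $\Psi$ that contains these functionals.
\end{proof}

We write $\Sigma^0_m$ and $\Pi^0_m$ for the Borel classes of a metrizable space. Thus $\Sigma^0_1$ consists of the open sets and $\Sigma^0_2$ of the $F_\sigma$ sets. A map is \emph{$\Sigma^0_m$-measurable} if preimages of open sets lie in $\Sigma^0_m$. A pointwise limit of a sequence of such real functions is $\Sigma^0_{m+1}$-measurable. A set or map has \emph{finite Borel class} if it is $\Sigma^0_m$, respectively $\Sigma^0_m$-measurable, for some finite $m$.

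\begin{lemma}\label{quasi}
Let $\X$ be separable.
\begin{enumerate}
\item[(a)] \cite{DL} If $\X$ is quasi-reflexive and $\Gamma\subset\X^*$ is a total subspace, then there is $c>0$ such that $\sup\{\chi(x):\chi\in\Gamma,\ \|\chi\|\le1\}\ge c\|x\|$ for all $x\in\X$.
\item[(b)] \cite{O1,SR} If $\X$ is not quasi-reflexive, then there is an injective bounded linear operator $Q:\X\to\ell_2$ such that $Q^{-1}:Q(\X)\to\X$ does not have finite Borel class.
\end{enumerate}
\end{lemma}
\noindent Part (b) combines two results. Let $\Gamma^{(n)}$ denote the $n$th iterated weak$^*$ sequential closure of a subspace $\Gamma\subset\X^*$. By Ostrovskii \cite{O1}, there is a total $\Gamma$ with $\Gamma^{(n)}\ne\X^*$ for all finite $n$. By Saint Raymond \cite{SR}, if $Q^{-1}$ has finite Borel class, then $(Q^*\ell_2)^{(n)}=\X^*$ for some finite $n$. Take $Qx=(2^{-j}\chi_j(x))_j$, where $\{\chi_j\}$ is weak$^*$ dense in the unit ball of $\Gamma$. Then $Q^*\ell_2\subset\Gamma^{(1)}$, and (b) follows.

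Finally, let $\PP=\{0,1\}^\N$ be the Cantor space.

\begin{lemma}\label{diag}
There are a closed set $G\subset\N^\N$, a continuous bijection $\pi:G\to\PP$ and a continuous map $\theta:G\to\PP$ with the following property. For every $D\subset\PP\times\N$ of finite Borel class, there are continuum many $p\in\PP$ such that
\begin{equation}\label{differ}
\theta(\pi^{-1}p)_j\ne1_D(p,j)\quad\forall j\in\N.
\end{equation}
\end{lemma}
\begin{proof}
By \cite[Theorem 22.3]{Ke}, applied to the class $\Sigma^0_\omega$, there is a Borel set $V\subset\PP\times(\PP\times\N)$ such that every such $D$ is a section $V_a$. Put $p'=(p_2,p_4,\dots)$ and $\Delta(p)_j=1-1_V(p',p,j)$. The map $\Delta:\PP\to\PP$ is Borel, and hence so is its graph. A Borel subset of a Polish space is a continuous bijective image of a closed subset of $\N^\N$ \cite[Theorem 13.7]{Ke}. Let $(\pi,\theta)$ be such a bijection from $G$ onto the graph of $\Delta$. If $D=V_a$, then \eqref{differ} holds whenever $p'=a$.
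\end{proof}

\section{Black-Box Methods}\label{Se3}
\noindent We first make precise what a method is. The definition is deliberately wide, since this strengthens the negative results.

\begin{defn}\label{method}
A \emph{query} consists of a strictly monotone operator $M:\X\to2^{\X^*}$ and a choice of $\mathcal T$ among $\A$, $\B$ and $\A+\B$. At most one point $u$ satisfies
$$0^*\in Mu+\mathcal Tu.$$
If there is such a point, it is called the \emph{answer point}, and the \emph{answer} is $(u,\A u,\B u)$. Otherwise the method \emph{breaks down}.

A \emph{method of height $d$} makes a sequence of queries, each of which is an arbitrary function of the earlier answers. It also declares outputs $v_\nn\in\X$, $\nn\in\N^d$, each at most once. Whether $v_\nn$ is declared after the $k$th answer, and its value if it is, are arbitrary functions of the first $k$ answers.

The method \emph{solves} a problem \emph{weakly} (\emph{strongly}) if it does not break down, it declares every output, and the iterated weak (norm) limit
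$$\lim_{n_1\to\infty}\cdots\lim_{n_d\to\infty}v_{(n_1,\dots,n_d)}$$
exists and is a solution. When no height is mentioned, it is one.

A \emph{randomized method of height $d$} is a family of methods of height $d$ indexed by the points $\omega$ of a probability space. For each fixed problem, we require that the events ``the $k$th query is answered'' and ``$v_\nn$ is declared after the $k$th answer'' be measurable, and that the answer points and outputs be weakly measurable on these events.
\end{defn}

\begin{remark}\label{scope}
The choice $M=N_{\{x\}}$, $\mathcal T=\A$ evaluates $\A$ at $x$. For a strictly convex differentiable $g$, the choice $M=\mu^{-1}(\nabla g-\nabla g(x))$ gives a Bregman resolvent at $x$. Thus \eqref{FRB} is a method in our sense, and so are its variants with line searches, inertia, anchoring, variable kernels or unlimited memory. A method may depend on everything that is common to the problems considered, such as $\X$, $\CC$ or a bound for the Lipschitz constant.

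If $\B$ is the same in all these problems, we may assume that $\mathcal T=\A$ in every query. Indeed, a query to $\A+\B$ with kernel $M$ is a query to $\A$ with kernel $M+\B$. A query to $\B$ amounts to an evaluation of $\A$ at a point known in advance, or to a breakdown. In that setting we write an answer as $(u,\A u)$.
\end{remark}

For reflexive spaces we use the following method. It combines Tseng's step \cite{Ts} with the hybrid and shrinking projection techniques of \cite{SS,TTK}.

\begin{alg}\label{al1}
Give the reflexive space $\X$ a norm as in Lemma \ref{facts}(a). Let $C_1=\X$ and $\mu_1=1$. For $n\ge1$, let $v_n$ be the point of least norm in $C_n$, and define $y_n$, $w_n$ and $C_{n+1}$ by
$$\begin{cases}
0^*\in J(y_n-v_n)+\mu_n(\A v_n+\B y_n),\\
w_n=\mu_n^{-1}J(v_n-y_n)-\A v_n+\A y_n,\\
C_{n+1}=\{x\in C_n:\langle w_n,x-y_n\rangle\le0\}.
\end{cases}$$
Set $\mu_{n+1}=\mu_n$ if $\mu_n\|\A v_n-\A y_n\|\le\frac12\|v_n-y_n\|$, and $\mu_{n+1}=\mu_n/2$ otherwise.
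\end{alg}

For equation \eqref{LIN} in a separable space we use a method of height two.

\begin{alg}\label{al2}
Fix a dense sequence $\{\xi_i\}$ in $\X$ and an equivalent strictly convex norm $|\cdot|$. Put $E_n=\operatorname{span}\{\xi_1,\dots,\xi_n\}$. From the values of $\A x=Sx-b$ at $0,\xi_1,\dots,\xi_n$, form
$$\varphi_n(x)=\sup\{\langle S\xi,x\rangle-\langle b,\xi\rangle:\xi\in E_n,\ \|S\xi\|\le1\}.$$
Let $v_{(j,n)}$ be the minimizer of $\varphi_n(x)+|x|^2/j$ over $E_j$.
\end{alg}

\section{Convergence and Nonconvergence Results}\label{Se4}
\subsection{Strong Convergence} ${}$\\
We begin with the positive results.

\begin{theorem}\label{pos}
\begin{enumerate}
\item[(a)] If $\X$ is reflexive, then Algorithm \ref{al1} strongly solves every solvable problem \eqref{MIP}.
\item[(b)] If $\X$ is arbitrary and $\CC$ is boundedly weakly compact, then some method strongly solves every solvable problem \eqref{VI} over $\CC$.
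\end{enumerate}
\end{theorem}
\begin{proof}
(a) The point $y_n$ exists by Lemma \ref{facts}(a). Since $w_n\in(\A+\B)y_n$, monotonicity shows that each $C_n$ contains all the solutions. Let $v$ be the point of least norm in $\bigcap_nC_n$. Then $\|v_n\|\le\|v\|$. Every weak cluster point of $\{v_n\}$ lies in $\bigcap_nC_n$ and therefore equals $v$. Hence $v_n\rightharpoonup v$ and $\|v_n\|\to\|v\|$, and local uniform convexity gives $v_n\to v$.

Because $\A$ is Lipschitz, the step size is halved only finitely often. Let $\mu$ be its final value and put $t_n=\|v_n-y_n\|$. For large $n$ we have $\mu\|w_n\|\le\frac32t_n$. Since $v\in C_{n+1}$, we also have
$$\tfrac12t_n^2\le\mu\langle w_n,v_n-y_n\rangle\le\mu\langle w_n,v_n-v\rangle\le\tfrac32t_n\|v_n-v\|.$$
Thus $t_n\to0$, $y_n\to v$ and $w_n\to0^*$. The graph of $\B$ is closed and contains $(y_n,w_n-\A y_n)$, so $-\A v\in\B v$.

(b) After a translation, $0\in\CC$. By Lemma \ref{facts}(b), there are a reflexive space $\mathbb Y$ and a bounded linear operator $\iota:\mathbb Y\to\X$ whose range contains $\{x\in\CC:\|x\|\le1\}$. By convexity, the range contains $\CC$. A point $y$ solves the variational inequality for $\iota^*\A\iota$ over $\iota^{-1}(\CC)$ if and only if $\iota y$ solves \eqref{VI}. Apply Algorithm \ref{al1} in $\mathbb Y$ and output the images of its iterates under $\iota$. This uses only evaluations of $\A$.
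\end{proof}

\subsection{Failure of Weak Convergence} ${}$\\
To defeat a given method, we build an equation while the method runs. The difficulty is that exact values of an affine operator determine it on the affine hull of the answer points. We must keep the solution out of this hull, and we organize this task as a game.

An \emph{equation} in the game has the form $a(x)=0$, where $a(x)=\chi(x)-r$, $\chi\in\X^*$ and $r\in\mathbb R$. A \emph{challenge} is a nonzero pair $(c,\gamma)\in\X\times\mathbb R$. The equation \emph{meets} the challenge if $\chi(c)\ne r\gamma$. In each round, Player I names a challenge. Player II then names finitely many equations, at least one of which meets it. The equations named so far must always have a common solution in $\X$. An infinite play is \emph{consistent} if all its equations have a common solution in $\X$.

\begin{lemma}\label{resist}
Consider a method of any height that does not break down on $\LL$. There are a strategy for Player I, and a rule that assigns a $k$th answer to the first $k$ rounds, with the following property. For every consistent play against this strategy, there is a problem in $\LL$ on which the method receives exactly the assigned answers, and whose solutions are exactly the common solutions of the named equations.
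\end{lemma}
\begin{proof}
We maintain the finite set $U$ of answer points given so far, and a list of affine functions $a_i=\chi_i-r_i$, $1\le i\le m$, with $\|\chi_i\|+|r_i|\le2^{-i}$. Both are initially empty. We preserve the condition
\begin{equation}\label{inv}
\begin{gathered}\text{every continuous affine function agrees on $U$}\\ \text{with a linear combination of $a_1,\dots,a_m$.}\end{gathered}
\end{equation}
To \emph{record} a named function $a$, subtract such a combination from it, multiply the result by a small positive number, and append it as $a_{m+1}$. The list then has the same linear span as the functions recorded so far.

Put $\A_mx=\sum_{i\le m}a_i(x)\chi_i$. The equation $\A_mx=0^*$ belongs to $\LL$, because the $a_i$ have a common zero. Each appended function vanishes on the current set $U$. Hence all the answers already given remain correct for every later $\A_m$.

At the start of a round, let $M$ be the next query. Since the method does not break down on $\A_m$, this query has an answer point $u^*$ for $\A_m$. If \eqref{inv} holds for $U\cup\{u^*\}$, assign the answer $(u^*,\A_mu^*)$ and add $u^*$ to $U$. Then name the challenge $(0,1)$ and record the reply.

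Otherwise, there are numbers $t_u$, $u\in U\cup\{u^*\}$, such that $\Lambda(a)=\sum_ut_ua(u)$ vanishes at $a_1,\dots,a_m$, but not at every continuous affine function. Name the challenge $(\sum_ut_uu,\sum_ut_u)$, which is nonzero. The reply contains a function $a$ with $\Lambda(a)\ne0$. Record this function first. Then $\Lambda(a_{m+1})\ne0$ and $a_{m+1}$ vanishes on $U$, so $a_{m+1}(u^*)\ne0$.

Let $u$ be the answer point of $M$ for $\A_{m+1}$. If $a_{m+1}(u)=0$, then $\A_{m+1}u=\A_mu$, and uniqueness of answer points gives $u=u^*$, a contradiction. Hence $a_{m+1}(u)\ne0$, and \eqref{inv} holds for $U\cup\{u\}$ with the extended list. Assign the answer $(u,\A_{m+1}u)$, add $u$ to $U$, and record the rest of the reply.

Make all these choices by fixed rules, so that they depend only on the play so far. After an infinite play, put
$$\A x=\sum_{i\ge1}a_i(x)\chi_i=Sx-b.$$
Here $S$ is symmetric and positive semidefinite, and $\|S\|\le\sum_i4^{-i}\le1$. All the assigned answers are correct for $\A$. Moreover, $\A$ is the gradient of the convex function $\frac12\sum_ia_i^2$. If the play is consistent, then the minimum of this function is zero. The zeros of $\A$ are then exactly the common zeros of the $a_i$.
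\end{proof}

The next theorem shows that, without reflexivity, not even one linear functional of the solution can be approximated.

\begin{theorem}\label{linear}
Let $\X$ be nonreflexive and let $\ell\in\X^*$ be nonzero. For every method of height one that does not break down on $\LL$, there is a problem in $\LL$ such that $\ell$ is constant on its solution set, and the method does not produce a sequence with $\ell(v_n)$ converging to this constant. If $\X^*$ contains a total sequence, then $S$ can be taken injective.
\end{theorem}
\begin{proof}
Take $e$ and $\Psi$ from Lemma \ref{James} with $\CC=\X$. We describe a play of Player II against the strategy of Lemma \ref{resist}. The play is divided into phases $s=1,2,\dots$. During phase $s$, Player II holds a movable point $y\in\X$ and a fixed point $w\in\X^{**}\setminus\X$. Both satisfy all the equations named so far, and
$$\ell(y)=s+1,\qquad\ell(w)=0.$$
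The point $y$ is a decoy, while $w$ keeps open the possibility of a solution at which $\ell$ vanishes. For $\chi\in\X^*$, the \emph{equation attached to $\chi$} is
\begin{equation}\label{attach}
\chi(x)-\beta\ell(x)=\chi(w),\qquad\text{where }\beta=\frac{\chi(y-w)}{s+1}.
\end{equation}
It holds at both $y$ and $w$. At any moment, $F$ denotes the span of $\ell$ and of the linear parts of the equations named so far.

\emph{Start of phase $s$.} We are given $z_s\in\X$ that satisfies the named equations and $\ell(z_s)=0$; initially $z_1=0$. Choose $x\in\X$ that agrees with $e$ on $F$. Put
\begin{equation}\label{ghost}
w=z_s+\varepsilon(e-x),
\end{equation}
where $\varepsilon>0$ is so small that $\|w-z_s\|<2^{-s}$.

The functional $\ell$ is not a combination of the linear parts of the named equations. For $s=1$ this is clear. For $s>1$, those linear parts vanish at the last vector $y-w$ of the previous phase, and $\ell$ does not. The named equations together with $\ell(y)=s+1$ therefore define a nonempty affine subspace of finite codimension in the infinite-dimensional space $\X$. Choose $y$ in it with $\|y-w\|>(s+1)^2$, and a unit functional $\eta_s$ with $\eta_s(y-w)>(s+1)^2$. The equation attached to $\eta_s$ counts as named from now on, and is announced in the next round.

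\emph{Round $k$.} Rounds are numbered consecutively through all the phases. Let $(c,\gamma)$ be the challenge. Move $y$ by at most $2^{-k}$, preserving $\ell(y)$ and the named equations, so that $c\ne\gamma y$. Now $c-\gamma y$ is a nonzero element of $\X$, while $w-y\notin\X$. These two vectors are thus linearly independent, and some $\chi\in\X^*$ satisfies
$$\chi(w-y)=0,\qquad\chi(c-\gamma y)\ne0.$$
The equation $\chi(x)=\chi(y)$ holds at $y$ and $w$, and it meets the challenge. Name it, together with the equation attached to $\psi_k$. Denote the coefficient $\beta$ of the latter by $\beta_k$.

\emph{End of phase $s$.} The phase ends after the first of its rounds by which the method, fed with the assigned answers, has declared an output with $\ell(v_n)>s$. We then apply Lemma \ref{facts}(c) to $w-z_s$. It gives $z_{s+1}\in\X$ that agrees with $w$ on $F$ and satisfies $\|z_{s+1}-z_s\|<2^{-s}$.

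Let $K\subset\X$ be the common kernel of the linear parts of all the equations in the play. By \eqref{attach},
\begin{equation}\label{ker}
\psi_k(x)=\beta_k\ell(x)\quad\forall x\in K,\ k\ge1.
\end{equation}

\emph{Case 1: some phase $s$ never ends.} The points $y$ converge in norm to a point $\bar y$ that satisfies all the equations and $\ell(\bar y)=s+1$. So the play is consistent. Since $w$ also satisfies all the equations, $\psi_k(\bar y-w)=\beta_k(s+1)$ for every $k$.

Suppose that some $x\in K$ has $\ell(x)=s+1$. By \eqref{ker}, it agrees with $\bar y-w$ on $\Psi$. By \eqref{ghost}, some element of $\X$ then agrees with $e$ on $\Psi$, contrary to Lemma \ref{James}(c). Hence $\ell$ vanishes on $K$, and $\ell=s+1$ on the whole solution set $\bar y+K$. But every declared output satisfies $\ell(v_n)\le s$.

\emph{Case 2: every phase ends.} The points $z_s$ converge in norm, and their limit satisfies all the equations. So the play is again consistent. For $x\in K$, the equation attached to $\eta_s$ gives
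$$\|x\|\ge|\eta_s(x)|\ge(s+1)|\ell(x)|\quad\forall s\ge1.$$
Hence $\ell$ vanishes on $K$, and it is constant on the solution set. But $\sup_n\ell(v_n)=\infty$.

In both cases Lemma \ref{resist} supplies the required problem. Also, in both cases \eqref{ker} shows that every $\psi_k$ vanishes on $K$. If $\Psi$ is total, the solution is therefore unique, and $S$ is injective.
\end{proof}

\begin{cor}\label{char}
For a real Banach space $\X$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\X$ is reflexive;
\item[(ii)] some method strongly solves every solvable problem \eqref{MIP};
\item[(iii)] some method weakly solves every problem in $\LL$.
\end{enumerate}
\end{cor}
\begin{proof}
Theorem \ref{pos}(a) gives (i)$\Rightarrow$(ii), the implication (ii)$\Rightarrow$(iii) is clear, and Theorem \ref{linear} gives (iii)$\Rightarrow$(i).
\end{proof}

\begin{remark}
If $\X$ is a nonreflexive dual space, we may take $\ell$ in the predual. Theorem \ref{linear} then excludes weak$^*$ convergence too.
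\end{remark}

\subsection{Number of Limits} ${}$\\
Regularization and discretization often involve an inner limit followed by an outer one. We now determine when this helps for linear equations.

\begin{theorem}\label{tri}
Let $\X$ be separable. Let $d(\X)$ be the least height of a method that does not break down on $\LL$ and weakly solves every problem in $\LL$ with injective $S$. Put $d(\X)=\infty$ if there is no such method. Then
$$d(\X)=\begin{cases}
1&\text{if $\X$ is reflexive},\\
2&\text{if $\X$ is quasi-reflexive but not reflexive},\\
\infty&\text{if $\X$ is not quasi-reflexive}.
\end{cases}$$
The same holds with ``strongly'' in place of ``weakly''.
\end{theorem}
\begin{proof}
By Theorems \ref{pos} and \ref{linear}, height one suffices exactly in the reflexive case.

Let $\X$ be quasi-reflexive, let $S$ be injective and let $Sz=b$. Algorithm \ref{al2} only evaluates $\A$, so it never breaks down. By symmetry of $S$,
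$$\varphi_n(x)=\sup\{\chi(x-z):\chi\in S(E_n),\ \|\chi\|\le1\}.$$
These functions are nonnegative, convex and $1$-Lipschitz, and they increase to a function $\varphi$. The subspace $\bigcup_nS(E_n)$ is total, because $S$ is symmetric and injective. By Lemma \ref{quasi}(a), there is $c>0$ with
$$c\|x-z\|\le\varphi(x)\le\|x-z\|\quad\forall x\in\X.$$
Fix $j$. We have $|v_{(j,n)}|^2\le j\|z\|$, and $\varphi_n\to\varphi$ uniformly on bounded subsets of $E_j$. Hence $v_{(j,n)}$ converges, as $n\to\infty$, to the unique minimizer $v_j$ of $\varphi+|\cdot|^2/j$ over $E_j$. For $i\le j$,
$$c\|v_j-z\|\le\|\xi_i-z\|+|\xi_i|^2/j.$$
Letting $j\to\infty$ and using the density of $\{\xi_i\}$, we obtain $v_j\to z$. So height two suffices, with norm limits.

Now let $\X$ not be quasi-reflexive, and suppose that a method of finite height $d$ has the stated properties. Take $Q$ from Lemma \ref{quasi}(b), and let $\X_Q$ denote $\X$ with the norm $\|Qx\|$. Among the coordinate functionals of $Q$, choose a linearly independent sequence $\{\chi_j\}$ with the same span. It is total, and its terms are continuous on $\X_Q$. Choose $\zeta_j\in\X$ with $\chi_j(\zeta_j)=1$ and $\chi_i(\zeta_j)=0$ for $i<j$. Fix $\varepsilon>0$ and an enumeration of the rationals.

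For each $z\in\X$ we define a play against the strategy of Lemma \ref{resist}. Player II names the equations $\chi_j(x)=r_j$, $j=1,2,\dots$, in this order. Start with $z^0=z$. Let $r_j$ be the first rational such that
$$|r_j-\chi_j(z^{j-1})|\,\|\zeta_j\|<\varepsilon2^{-j}$$
and, if the current challenge $(c,\gamma)$ has $\gamma\ne0$, such that $r_j\gamma\ne\chi_j(c)$. Put
$$z^j=z^{j-1}+(r_j-\chi_j(z^{j-1}))\zeta_j.$$
Then $z^j$ satisfies the first $j$ equations. If $\gamma\ne0$, the reply consists of one new equation. If $\gamma=0$, let $i$ be the least index with $\chi_i(c)\ne0$. The reply then consists of the next new equation, of all further ones up to index $i$, and of the $i$th equation if it was named earlier. In either case the challenge is met.

The play is consistent, and its only solution $z_\varepsilon=\lim_jz^j$ satisfies $\|z_\varepsilon-z\|\le\varepsilon$. By Lemma \ref{resist}, the method declares outputs $v_\nn(z)$ whose iterated weak limit is $z_\varepsilon$.

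As $z$ varies, only countably many finite initial parts of plays occur. Given $r_1,\dots,r_{j-1}$, the number $\chi_j(z^{j-1})$ is an affine function of $\chi_1(z),\dots,\chi_j(z)$. Hence the set of those $z$ that produce a given initial part is a finite intersection of open and closed subsets of $\X_Q$. Each output depends only on a finite initial part. So $\X_Q$ is a countable union of $F_\sigma$ sets on each of which $v_\nn$ is constant.

It follows that $\chi\circ v_\nn$ is $\Sigma^0_2$-measurable on $\X_Q$ for every $\chi\in\X^*$. Take the $d$ limits, and then let $\varepsilon\to0$ along a sequence. We find that every $\chi\in\X^*$ is $\Sigma^0_{d+3}$-measurable on $\X_Q$. By separability, closed balls of $\X$ are countable intersections of closed half-spaces, so they are $\Pi^0_{d+3}$ in $\X_Q$. Open subsets of $\X$ are countable unions of closed balls, so they are $\Sigma^0_{d+4}$ in $\X_Q$. Thus $Q^{-1}$ has finite Borel class, a contradiction.
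\end{proof}

\subsection{Variational Inequalities and Randomized Methods} ${}$\\
For nonlinear problems the intermediate case of Theorem \ref{tri} disappears. The following converse to Theorem \ref{pos}(b) applies, in particular, to $\CC=\X$ in every nonreflexive space.

\begin{theorem}\label{random}
Let $\CC\subset\X$ be closed and convex, but not boundedly weakly compact. There are convex functions $f_p:\X\to[0,\infty)$, $p\in\PP$, with $1$-Lipschitz Fr\'echet derivatives $\A_p$, and a bounded family of points $z_p\in\CC$ with $f_p(z_p)=0$, such that the following holds. For every randomized method of finite height, there are continuum many $p$ for which the method almost surely fails to solve \eqref{VI} weakly with $\A=\A_p$. If $\X^*$ contains a total sequence, we can arrange that $z_p$ is the only solution.
\end{theorem}
\begin{proof}
We use the objects provided by Lemmas \ref{James} and \ref{diag}, and write $\alpha_p=\pi^{-1}p$.

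\emph{Step 1: the solution sets.} Let $\sigma$ range over the finite sequences of positive integers, including the empty one. We write $|\sigma|$ for its length, $\sigma i$ for its extension by $i$, and $[\sigma]$ for the set of its infinite extensions. The initial segment of length $n$ of a sequence $\alpha$ is denoted by $\alpha|n$.

Let $\mathsf T_p$ be the set of those $\sigma$ for which there is $\alpha\in G\cap[\sigma]$ such that $\pi(\alpha)$ and $p$ share their first $|\sigma|$ digits. Whether $\sigma\in\mathsf T_p$ depends on finitely many digits of $p$. Since $G$ is closed and $\pi$ is a continuous bijection, $\alpha_p$ is the only infinite sequence all of whose initial segments lie in $\mathsf T_p$.

Fix a bijection $\sigma\mapsto k(\sigma)$ onto $\N$, and put $R=\sup_n\|x_n\|$,
$$m_\sigma=2^{|\sigma|+1}(h_{k(\sigma)}-h_{k(\sigma)+1}),\qquad z_p=\sum_{n\ge0}2^{-n-1}x_{k(\alpha_p|n)}\in\CC.$$
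Then $\|z_p\|\le R$. By Lemma \ref{James}(a), $m_\sigma(z_p)$ is $1$ if $\sigma$ is an initial segment of $\alpha_p$, and $0$ otherwise. Let $Z_p$ be the set of all $x\in\X$ such that, for all $\sigma$, $n$ and $j$,
\begin{gather}
h_1(x)=1,\qquad h_\infty(x)=0,\qquad m_\emptyset(x)\le1,\label{c1}\\
m_\sigma(x)\ge0,\qquad\sum_{i\le n}m_{\sigma i}(x)\le m_\sigma(x),\label{c2}\\
\Big|\psi_j(x)-\sum_{k<n}(h_k-h_{k+1})(x)\,\psi_j(x_k)\Big|\le R\|\psi_j\|\,h_n(x),\label{c3}\\
m_\sigma(x)\le0\quad\text{if }\sigma\notin\mathsf T_p.\label{c4}
\end{gather}
We claim that
\begin{equation}\label{Zp}
Z_p=\{x\in\X:\psi_j(x)=\psi_j(z_p)\ \ \forall j\}.
\end{equation}
The point $z_p$ satisfies \eqref{c1}--\eqref{c4}, and these conditions involve only functionals in the span of $\Psi$. This gives one inclusion.

Conversely, let $x\in Z_p$ and put $t_k=h_k(x)-h_{k+1}(x)\ge0$. The bounded sequence $\{h_k(x)\}$ is nonincreasing. By Lemma \ref{James}(b) and \eqref{c1}, its limit is $0$, and $\sum_kt_k=1$. The sums $s_n=\sum_{|\sigma|=n}m_\sigma(x)$ satisfy
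$$s_{n+1}\le s_n\le1,\qquad\sum_{n\ge0}2^{-n-1}s_n=\sum_kt_k=1.$$
Hence every $s_n$ equals $1$, and $m_\sigma(x)=\sum_im_{\sigma i}(x)$ for every $\sigma$. Each $\sigma$ with $m_\sigma(x)>0$ therefore extends to an infinite sequence $\alpha$ with $m_{\alpha|n}(x)>0$ for all $n$. By \eqref{c4}, $\alpha=\alpha_p$. Thus $m_\sigma(x)=m_\sigma(z_p)$ for all $\sigma$, that is, $\sum_kt_kx_k=z_p$. Letting $n\to\infty$ in \eqref{c3} proves \eqref{Zp}. In particular, the sets $Z_p$ are pairwise disjoint.

\emph{Step 2: the functions.} Write the conditions \eqref{c1}--\eqref{c3}, together with the conditions $m_\sigma(x)\le0$ for all $\sigma$, as one sequence of inequalities
$$a_i(x)=\chi_i(x)-r_i\le0,\qquad\|\chi_i\|+|r_i|\le2^{-i}.$$
Let $I_p$ be the set of indices of those inequalities that occur in the definition of $Z_p$. Whether $i\in I_p$ depends on finitely many digits of $p$. For a nonnegative $\lambda\in\ell_1(I_p)$, put
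$$\Phi(x,\lambda)=\sum_{i\in I_p}\lambda_ia_i(x)-\tfrac12\|\lambda\|_1^2-\tfrac12\|\lambda\|_2^2,\qquad f_p(x)=\sup_\lambda\Phi(x,\lambda).$$
The function $f_p$ is convex and nonnegative. Let $\tau=\tau_p(x)\ge0$ be the unique root of
\begin{equation}\label{root}
\tau=\sum_{i\in I_p}(a_i(x)-\tau)_+,
\end{equation}
and put $\lambda_i(x)=(a_i(x)-\tau)_+$ for $i\in I_p$. We have $a_i(x)\le\lambda_i(x)+\tau$, with equality if $\lambda_i(x)>0$. Completing squares gives
\begin{equation}\label{sq}
\Phi(x,\lambda)\le\tfrac12\tau^2+\tfrac12\|\lambda(x)\|_2^2-\tfrac12\|\lambda-\lambda(x)\|_2^2,
\end{equation}
with equality at $\lambda=\lambda(x)$. So $\lambda(x)$ attains the supremum, and $\A_px=\sum_{i\in I_p}\lambda_i(x)\chi_i$ is a subgradient of $f_p$ at $x$.

Add \eqref{sq} for the pairs $(x,\lambda(y))$ and $(y,\lambda(x))$. This yields
$$\|\lambda(x)-\lambda(y)\|_2^2\le\sum_{i\in I_p}(\lambda_i(x)-\lambda_i(y))\chi_i(x-y)\le\|\lambda(x)-\lambda(y)\|_2\,\|x-y\|.$$
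Therefore $\|\A_px-\A_py\|\le\|\lambda(x)-\lambda(y)\|_2\le\|x-y\|$. Being a continuous selection of the subdifferential, $\A_p$ is the Fr\'echet derivative of $f_p$.

The three conditions $f_p(x)=0$, $\tau_p(x)=0$ and $x\in Z_p$ are equivalent. Hence $\A_p$ vanishes on $Z_p$, and the solution set of \eqref{VI} is $Z_p\cap\CC$. If $\Psi$ is total, this set is $\{z_p\}$.

Call $x$ \emph{$N$-shallow for $p$} if $x\notin Z_p$ and $a_i(x)\le\tau_p(x)$ for all $i>N$. Since $a_i(x)\to0$, every $x\notin Z_p$ is $N$-shallow for all large $N$. Write $p\sim_Nq$ if $I_p$ and $I_q$ have the same elements up to $N$. This equivalence relation has finitely many classes, and each class is open. Equation \eqref{root} shows that
\begin{equation}\label{local}
\begin{gathered}\text{if $x$ is $N$-shallow for $p$ and $q\sim_Np$,}\\ \text{then $\tau_q(x)=\tau_p(x)>0$ and $\A_qx=\A_px$.}\end{gathered}
\end{equation}
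By the uniqueness of answer points, the runs of a deterministic method on the problems $p$ and $q\sim_Np$ therefore coincide for as long as the answer points are $N$-shallow for $p$.

\emph{Step 3: solutions are rarely hit.} Fix a randomized method of height $d$. Let $H(p,k,N)$ be the event that, on problem $p$, the first $k-1$ answer points are $N$-shallow for $p$ and the $k$th lies in $Z_p$. This event is measurable, since for $t\ge0$ we have $\tau_p(x)>t$ exactly when $\sum_{i\in I_p}(a_i(x)-t)_+>t$.

If $p\ne q$ and $p\sim_Nq$, then $H(p,k,N)$ and $H(q,k,N)$ are disjoint. Indeed, on their intersection the two runs would have the same $k$th query $M$. Both answer points would be zeros of $M$, and hence equal, although $Z_p\cap Z_q=\emptyset$. So, for each $k$ and $N$, only countably many of these events have positive probability. There is thus a countable set $\PP_0$ such that, for $p\notin\PP_0$, almost surely no answer point lies in $Z_p$.

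\emph{Step 4: the outputs have finite Borel class.} Put $W_\emptyset=\X$ and
$$W_{\sigma i}=\{x\in W_\sigma:m_{\sigma i}(x)>\tfrac12,\ m_{\sigma i'}(x)<\tfrac12\ \ \forall i'<i\}.$$
These sets are weakly open, and those with distinct indices of equal length are disjoint. Moreover, $Z_p\subset W_{\alpha_p|n}$ for every $n$.

Let $\rho_{\sigma,\nn}(p)$ be the probability that, on problem $p$, the output $v_\nn$ is declared while all the answer points so far are outside $Z_p$, and that $v_\nn\in W_\sigma$. For fixed $\omega$, the set of those $p$ for which this happens is open, by \eqref{local}. Fatou's lemma shows that $\rho_{\sigma,\nn}$ is lower semicontinuous. Put
$$\rho_\sigma=\liminf_{n_1\to\infty}\cdots\liminf_{n_d\to\infty}\rho_{\sigma,\nn}.$$
Each lower limit raises the Borel class of the strict superlevel sets by at most two. Hence the sets $\{\rho_\sigma>r\}$ are $\Sigma^0_{2d+1}$. If $\sigma'$ and $\sigma''$ are distinct extensions of $\sigma$ of equal length, then
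\begin{equation}\label{add}
\rho_{\sigma'}+\rho_{\sigma''}\le\rho_\sigma.
\end{equation}

Enumerate as $(\sigma_j,\kappa_j)$, $j\in\N$, all pairs consisting of a finite sequence and a positive rational. Let $D$ consist of the pairs $(p,j)$ for which some extension $\sigma$ of $\sigma_j$ satisfies
$$\rho_\sigma(p)>\kappa_j\qquad\text{and}\qquad\theta(\alpha)_j=1\quad\forall\alpha\in G\cap[\sigma].$$
The second condition does not involve $p$, so $D$ is $\Sigma^0_{2d+1}$.

\emph{Step 5: conclusion.} By Lemma \ref{diag}, continuum many $p\notin\PP_0$ satisfy \eqref{differ} for this set $D$. Fix such a $p$, and suppose that the method solves problem $p$ weakly with outer probability $\delta>0$.

Let $\sigma$ be an initial segment of $\alpha_p$. The set $W_\sigma$ is a weakly open neighborhood of every solution. On each successful run that avoids $Z_p$, the iterated lower limit of the indicators of the events defining $\rho_{\sigma,\nn}(p)$ is therefore $1$. Step 3 and $d$ applications of Fatou's lemma give $\rho_\sigma(p)\ge\delta$. Thus $\rho_{\alpha_p|n}(p)$ decreases, as $n\to\infty$, to a number $\rho>0$.

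Choose $j$ such that $\rho/2<\kappa_j<\rho$, the sequence $\sigma_j$ is an initial segment of $\alpha_p$, and $\rho_{\sigma_j}(p)<2\kappa_j$. By \eqref{add}, an extension $\sigma$ of $\sigma_j$ satisfies $\rho_\sigma(p)>\kappa_j$ if and only if it is an initial segment of $\alpha_p$. Since $\theta$ is continuous, it follows that $(p,j)\in D$ if and only if $\theta(\alpha_p)_j=1$. This contradicts \eqref{differ}.
\end{proof}

\section{Application to Generalized Nash Equilibrium Problems for Gas Markets}\label{Se5}
\noindent The gas market model in \cite[Section 5]{IRS} is posed in a Hilbert space. We consider a variant in which trading profiles are measured by total volume, that is, in the norm of $L^1$.

There are $m$ firms, and $\X=L^1(0,T)^{2m}$. Firm $i$ chooses a production profile $q_i^{\rm in}$ and a sales profile $q_i^{\rm out}$ subject to
\begin{equation}\label{gas}
0\le q_i^{\rm in}\le\bar q_i,\qquad q_i^{\rm out}\ge0,\qquad\int_0^T(q_i^{\rm out}-q_i^{\rm in})\,dt\le0,
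\end{equation}
where $\bar q_i>0$ is its production capacity. The pipeline imposes a shared constraint $q\in\mathcal K$, with $\mathcal K\subset\X$ closed and convex. Let $\CC$ be the set of all $q\in\mathcal K$ that satisfy \eqref{gas}, and assume that it is nonempty.

Firm $i$ minimizes a cost $c_i(q)$ that is convex and differentiable in its own variables $q_i$. A \emph{variational equilibrium} is a solution of \eqref{VI} with $\A=(\nabla_{q_i}c_i)_{i=1}^m$. Call the game \emph{admissible} if $\A$ is monotone and Lipschitz continuous and a variational equilibrium exists.

\begin{cor}\label{market}
If the sales profiles that occur in $\CC$ are uniformly integrable, then one method converges in norm to a variational equilibrium of every admissible game. Otherwise, every randomized method of finite height almost surely fails to converge weakly to the variational equilibrium of some admissible game that has exactly one.
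\end{cor}
\begin{proof}
The set $\CC$ is closed and convex, and it is bounded by \eqref{gas}. The production profiles are uniformly bounded. By the Dunford--Pettis theorem, $\CC$ is therefore weakly compact if and only if the sales profiles are uniformly integrable. In this case apply Theorem \ref{pos}(b). In the other case apply Theorem \ref{random} in the separable space $\X$, and take $c_i=f_p$ for every $i$.
\end{proof}

The first alternative holds if the pipeline bounds the sales in $L^r$ for some $r>1$. The second holds if $\mathcal K=\X$, since the profiles $q_1^{\rm in}=\bar q_1$ and $q_1^{\rm out}=n\bar q_11_{(0,T/n)}$ are then feasible for every $n$. The negative statement concerns the class of all admissible costs. It does not exclude methods designed for a particular demand function.

\section{Conclusions}\label{Se6}
\noindent For deterministic methods based on operator values and resolvents, reflexivity is necessary and sufficient for convergence on all solvable problems \eqref{MIP}. Linear equations already force it. For variational inequalities over a fixed set, the exact condition is bounded weak compactness, and neither randomization nor finitely many successive limits can replace it.

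Our results on linear equations are proved only for deterministic methods, and they give no a priori bound on the solution of the unfavorable problem. Theorem \ref{random} is free of both restrictions, but it uses nonlinear operators. We do not know whether Theorem \ref{linear} extends to randomized methods under suitable joint measurability assumptions, or whether affine operators detect the failure of weak compactness in every closed convex set.

\end{document}
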